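# Residual empirical processes under nonconvex penalization: a functional oracle property for global minimizers

Claude

*Autonomous unpublished manuscript*

**Keywords:** Asymptotic uniform linearity; Best subset selection; MCP; Oracle property; Prediction intervals; SCAD

## Abstract

We study the residual empirical distribution function in fixed design regression with iid errors, when the fit globally minimizes a strictly convex loss plus an arbitrary penalty. Such a fit may be discontinuous in the data. We prove an exponential inequality for the residual process that needs no entropy, stability or design condition.

Suppose that the errors are centered, have more than four moments, and have a bounded Lipschitz density on an interval. Suppose also that the total squared error of the fit is $o_P(\sqrt n)$, and that the residual variance matches that of the true errors up to $o_P(n^{-1/2})$. Then the residual distribution function has its classical linear expansion. The expansion is uniform on compact subsets of the interior of the support, and on the whole line under a tail condition that normal errors satisfy.

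If the errors are also sub-Gaussian, suitably tuned global minimizers of the SCAD, MCP and best subset criteria, fitted with an intercept, have the same limiting residual process as oracle least squares whenever $p_0\log p=o(\sqrt n)$. Here $p_0$ of the $p$ coefficients are nonzero. This holds for every design with normalized columns and needs no minimum signal strength. The growth condition is sharp, and the expansion can fail for local minimizers once $p_0\gg n^{1/3}$.

## 1. Introduction

Suppose that we observe

$$y_i=\mu_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\mu\in\mathbb R^n$ is nonrandom and the errors are iid with distribution function $F$ and density $f$. The leading case is the linear model $\mu=X\beta$, with a nonrandom $n\times p$ design $X$ and at most $p_0$ nonzero coefficients. Given fitted values $\hat\mu$, write $\Delta=\hat\mu-\mu$ for the estimation error and $e=y-\hat\mu$ for the residuals. Let $\hat F_n$ and $F_n$ be the empirical distribution functions (edfs) of the residuals and of the errors. Inference on $F$ rests on asymptotic uniform linearity (AUL), which is the statement that

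$$R_n(t)=n\{\hat F_n(t)-F_n(t)\}-f(t)\sum_{i=1}^n\Delta_i\tag{1.2}$$

is $o_P(\sqrt n)$ uniformly in $t$.

Chatterjee, Gupta and Lahiri (2015), henceforth [CGL], proved AUL for the adaptive LASSO with $p\gg n$. They deduced that its residual process has the same limit as that of least squares on the true submodel. Together with consistent selection, they called this the *functional oracle property*, and they expected it to extend to the SCAD of Fan and Li (2001) and the MCP of Zhang (2010).

Their proof first identifies the true submodel and then applies a theorem of Chen and Lockhart (2001). The first step needs a lower bound on the nonzero coefficients and restrictions on collinearity. The second needs $p_0^3\log p_0=o(n)$. Yet $F$ remains meaningful when $\beta$ is not even identified, and the bias of $\hat F_n$ suggests a threshold near $\sqrt n$.

The cube root has a definite source. If one bounds the process uniformly over all fitted vectors in a family of complexity $D$ and radius $\sqrt D$, one obtains a remainder of order $D^{3/4}n^{1/4}$. To do better, one must use how the fit depends on the data. The usual tools are stochastic expansions and differentiation of the fit. These are poorly suited to nonconvex estimators, which jump between models.

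In this paper we use an order property instead. When the responses change, a global minimizer cannot move against the change in every affected coordinate. We show that this property alone yields a Bernstein-type inequality for the residual process (Theorem 1). Under the conditions on $F$ in Section 2.2, it gives

$$\sup_{t\in I}|R_n(t)|\le C\{(\epsilon'\Delta)_++\|\Delta\|^2\}+o_P(\sqrt n).\tag{1.3}$$

Here $I$ is a compact interval inside the support, or the whole line under a tail condition (Theorem 2). The two quantities in braces are the ones controlled in the standard proof of a prediction bound. Their combination $\|\Delta\|^2-2\epsilon'\Delta$ equals $\|e\|^2-\|\epsilon\|^2$. So for such fits with $\|\Delta\|^2=o_P(\sqrt n)$, *oracle behavior of the residual variance implies AUL of the residual edf*. Theorem 3 also gives a necessary and sufficient condition for locally uniform AUL that needs no moments.

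The first application establishes the distributional part of the property anticipated in [CGL]. For sub-Gaussian errors, it holds for suitably tuned global minimizers of the SCAD, MCP and best subset criteria with an intercept when $p_0\log p=o(\sqrt n)$, uniformly over normalized designs and sparse coefficients (Theorem 4). Consistent selection is impossible in this generality and is not claimed. The second application gives the limit law of the coverage of residual-based prediction intervals, averaged over the design points. Theorem 5 shows that neither the growth condition nor global minimization can simply be dropped.

We close with the related literature. Koul (2002) covers the classical theory. Portnoy (1986) and Mammen (1996) treat M-estimators under design conditions, and show that a bias appears when $p^2/n$ does not vanish. Chen and Lockhart (2001) allow any design when $p^3\log^2p=o(n)$. Cube-root conditions persist in recent work on weighted residual processes; see the account in Hu et al. (2026). Akritas and Van Keilegom (2001) use entropy bounds in nonparametric regression, and Shah and Bühlmann (2018) calibrate tests based on LASSO residuals. Oracle estimation of the error variance is studied by Fan et al. (2012) and Sun and Zhang (2012). Zhang and Zhang (2012) analyze global minimizers of concave penalties, and Bunea et al. (2007) give design-free risk bounds for $\ell_0$-type penalties. Bellec and Zhang (2021) control fluctuations of weakly differentiable fits under Gaussian noise, and Tibshirani (2015) describes the effect of the jumps caused by model search.

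Several ingredients of the proofs are borrowed. The order property, and its connection with injectivity, belong to the theory of $P$- and $P_0$-functions (Moré and Rheinboldt, 1973). Monotonicity of penalized least squares for arbitrary penalties is well known (see Gribonval and Nikolova, 2020). Changes of variables along monotone shifts appear in Üstünel and Zakai (2000). The passage from a product with mean at most one to a tail bound is standard for martingales (see Fan et al., 2015). The rounding argument for Theorem 4 is Maurey's, used much as in Oliveira (2016). The new step is Lemma 6.1, which produces such a product without a filtration and without continuity of the fit.

Section 2 gives the conditions and Section 3 the main results. Section 4 treats sharpness, Section 5 concludes, and Section 6 contains the proofs.

## 2. Background and conditions

### 2.1. Notation and conventions

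The law $F$ is fixed. The mean, the design and the estimator may change with $n$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, a prime for transposition, and $x_+=\max(x,0)$. Estimators are Borel measurable, and $C$ denotes constants that do not depend on $n$.

Let $\Omega\subset\mathbb R^n$ be a Borel set. Call a Borel map $G:\Omega\to\mathbb R^n$ **weakly monotone** if, for any distinct $y,\tilde y\in\Omega$, there is an index $i$ with

$$y_i\ne\tilde y_i\quad\text{and}\quad (y_i-\tilde y_i)\{G_i(y)-G_i(\tilde y)\}\ge0.\tag{2.1}$$

This is the $P_0$ property, with no continuity required. It holds if $(y-\tilde y)'\{G(y)-G(\tilde y)\}\ge0$ for all pairs. Directly from the definition, it is preserved by:

- strictly increasing transformations of the individual inputs;
- nondecreasing transformations of the individual outputs, including rounding;
- freezing some inputs and discarding the corresponding outputs.

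### 2.2. Conditions

The results use various subsets of the following conditions.

**(C.1)** For a fixed $\nu\ge0$, there are at most $n^\nu$ nonrandom weakly monotone maps $G^{(j)}:\Omega_j\to\mathbb R^n$ with the following property. Outside an event of probability $\eta_n\to0$, there is a $j$ with $y\in\Omega_j$ and $\hat\mu=G^{(j)}(y)$.

**(C.2)** $F$ is concentrated and strictly increasing on an open interval $\mathcal S$, possibly unbounded. Its density satisfies $f\le M$, is $L$-Lipschitz on $\mathcal S$, and is zero elsewhere.

**(C.3)** $E\epsilon_1=0$ and $E|\epsilon_1|^q<\infty$ for some $q>4$.

**(C.4)** For some $\kappa<\infty$ and all $x$, $f(x)\le\kappa E[\epsilon_1\mathbb 1(\epsilon_1>x)]$.

The index $j$ in (C.1) may depend on the data in any way. Thus a tuning parameter may be chosen from a grid of polynomial size by cross validation or by any other rule. Condition (C.2) is essentially the smoothness condition of [CGL].

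Condition (C.4) says that the Stein kernel of $F$ is bounded below. It is used only for uniformity in the tails. It holds for the normal, Laplace, logistic and Student laws. It also holds if $\epsilon_1=\zeta+\sigma Z$, with $\zeta$ centered and $Z$ an independent standard normal variable. In that case $E[\sigma Z\mathbb 1(\epsilon_1>x)]=\sigma^2f(x)$ and $E[\zeta\mathbb 1(\epsilon_1>x)]\ge0$.

Call an interval $I$ **admissible** if it is a compact subinterval of $\mathcal S$, or if $I=\mathbb R$ and (C.4) holds.

The next result shows how widely (C.1) applies.

**Proposition 2.1.** *Let $\Theta$ be any set, and let $m:\Theta\to\mathbb R^n$ and $\mathrm{pen}:\Theta\to\mathbb R$ be any functions. Let $\rho:\mathbb R\to\mathbb R$ be convex, and let $\hat\theta(y)$ be a global minimizer of*

$$\sum_{i=1}^n\rho(y_i-m_i(\theta))+\mathrm{pen}(\theta).$$

*Suppose that $\rho$ is strictly convex, or that $\hat\theta(y)$ is the first minimizer in a fixed total order on $\Theta$. Then $G(y)=m(\hat\theta(y))$ satisfies (2.1).*

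In particular, least squares over any set is covered. So is the posterior mean of $\mu$ under any prior and a normal working likelihood with fixed variance, since it is the gradient of a convex function of $y$.

## 3. Main results

### 3.1. An exponential inequality and asymptotic uniform linearity

Fix $t\in\mathbb R$ and $\delta\in(0,\infty]$, and let $[a]$ denote $a$ truncated to $[-\delta,\delta]$. Define

$$S_n(t)=\sum_{i=1}^n\Big\{\mathbb 1(\epsilon_i\le t+[\Delta_i])-\mathbb 1(\epsilon_i\le t)-F(t+[\Delta_i])+F(t)\Big\}.$$

If $\Delta$ were independent of the errors, this would conditionally be a centered sum of independent terms. The first theorem bounds the cost of the dependence by a single linear statistic.

**Theorem 1.** *Let $\hat\mu=G(y)$ on $\Omega$, with $G$ weakly monotone, and let $F$ have a density $f\le M$. Suppose that $r$ is nondecreasing, $Er(\epsilon_1)=0$, and*

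$$f(x)\le K(x):=E[r(\epsilon_1)\mathbb 1(\epsilon_1>x)]\qquad\text{for }|x-t|<\delta.\tag{3.1}$$

*Put $H_i=K(\epsilon_i)/\min\{F(\epsilon_i),1-F(\epsilon_i)\}$ and*

$$W=\sum_i r(\epsilon_i)\Delta_i,\qquad V=2M\|\Delta\|_1+\sum_iH_i^2\Delta_i^2,\qquad B=1+\max_iH_i|\Delta_i|.$$

*Then, for all $n\ge2$ and $z\ge1$,*

$$P\Big(y\in\Omega,\ |S_n(t)|>2W_++9\sqrt{zV}+18zB\Big)\le2(\log_2n)\,e^{-z}.$$

The bound involves the realized value of $\Delta$ only. It does not refer to the dimension of the model or to the other values that the fit could have taken. Choosing $r$ linear leads to the following uniform bound.

**Theorem 2.** *Assume (C.1)–(C.3), and let $I$ be admissible. With probability at least $1-\eta_n-o(1)$,*

$$\sup_{t\in I}|R_n(t)|\le C\Big\{(\epsilon'\Delta)_++\|\Delta\|^2+(\|\Delta\|_1\log n)^{1/2}+n^{2/q}(\log n)^3\Big\}.\tag{3.2}$$

*The constant $C$ and the $o(1)$ term depend only on $F$, $I$, $q$ and $\nu$.*

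Since $\|\Delta\|_1\le\sqrt n\|\Delta\|$, Young's inequality gives

$$(\|\Delta\|_1\log n)^{1/2}\le\|\Delta\|^2+n^{1/3}(\log n)^{2/3}.\tag{3.3}$$

Hence (3.2) implies (1.3). For least squares in fixed dimension with $q>8$, (3.2) gives the familiar Bahadur–Kiefer order $n^{1/4}(\log n)^{1/2}$.

Say that **local AUL** holds if $\sup_I|R_n|=o_P(\sqrt n)$ for every compact interval $I\subset\mathcal S$.

**Theorem 3.** *Assume (C.1), (C.2) and $\|\Delta\|^2=o_P(\sqrt n)$.*

*(a) Local AUL holds if and only if, for every Lipschitz function $g$ with compact support in $\mathcal S$,*

$$\sum_{i=1}^n\{g(\epsilon_i)-Eg(\epsilon_1)\}\Delta_i=o_P(\sqrt n).\tag{3.4}$$

*(b) Suppose also that (C.3) holds and that*

$$n^{-1}\sum_i e_i^2\ \ge\ n^{-1}\sum_i\epsilon_i^2-o_P(n^{-1/2}).\tag{3.5}$$

*Then $\sup_I|R_n|=o_P(\sqrt n)$ for every admissible $I$.*

Condition (3.4) is what a Taylor expansion requires for averages of smooth functions of the residuals. So part (a) says that, for these fits, the discontinuity of the indicator function imposes no further requirement.

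### 3.2. Functional oracle property of SCAD, MCP and best subset selection

Let $\mu=\beta_0\mathbf 1+X\beta$, where $p\to\infty$ and $\beta$ has at most $p_0\ge1$ nonzero entries. Assume only that each column of $X$ has norm at most $\sqrt n$. Consider the criterion

$$\|y-b_0\mathbf 1-Xb\|^2+2n\sum_{j=1}^p\pi_\lambda(|b_j|).\tag{3.6}$$

The version without an intercept has $\beta_0=b_0=0$. We require that, for constants $c_1,c_2>0$,

$$c_1\min(\lambda x,\lambda^2)\le\pi_\lambda(x)\le c_2\lambda^2\,\mathbb 1(x>0),\qquad x\ge0.\tag{3.7}$$

This holds for SCAD, MCP and the capped $\ell_1$ penalty with fixed shape parameters. It also holds for the best subset penalty $\lambda^2\mathbb 1(x>0)/2$. Put $c_*=\min(1,2c_1)$. Let $\hat F_n^{\rm OR}$ be the residual edf from least squares on the intercept and the relevant columns.

**Theorem 4 (Functional oracle property).** *Assume (C.2), (3.7), and $Ee^{s\epsilon_1}\le e^{\sigma_0^2s^2/2}$ for all real $s$. Fix $A_2\ge A_1\ge16\sigma_0/c_*$. Let $\lambda$ be chosen by any rule from a nonrandom set of at most $n^\nu$ values in*

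$$\big[A_1\sqrt{\log p/n},\ A_2\sqrt{\log p/n}\big],$$

*and let $\hat\mu$ be the fit of a global minimizer of (3.6). Let $I$ be admissible. The following statements hold uniformly over $X$, $\beta_0$ and $\beta$.*

*(a) With or without an intercept, $\sup_I|R_n|=O_P(p_0\log p+n^{1/3}\log n)$.*

*(b) With an intercept, if $p_0\log p=o(\sqrt n)$, then*

$$\sqrt n\,\sup_{t\in I}|\hat F_n(t)-\hat F_n^{\rm OR}(t)|\to_P0.$$

*Moreover, $\sqrt n(\hat F_n-F)$ converges weakly in $\ell^\infty(I)$ to the centered Gaussian process with the covariance of $t\mapsto\mathbb 1(\epsilon_1\le t)+f(t)\epsilon_1$.*

The limit is the one in [CGL] when the model has an intercept. Here columns may be repeated or nearly collinear, and coefficients may lie exactly at the selection threshold. The sub-Gaussian assumption is stronger than the moment assumption of [CGL]. Beyond supplying (C.3), it serves only to bound $\|\Delta\|^2$ and $\epsilon'\Delta$ for arbitrary designs. Any other bound on these two quantities can be inserted in Theorem 2.

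**Remark.** On well-conditioned designs, (C.1) does not require global optimization. Omit the intercept, fix $\lambda$, and suppose that $\pi_\lambda(|x|)+\gamma x^2/2$ is convex. Stationary points $b,\tilde b$ for responses $y,\tilde y$ satisfy

$$(y-\tilde y)'X(b-\tilde b)\ge\|X(b-\tilde b)\|^2-n\gamma\|b-\tilde b\|^2.$$

Suppose that all $2k\times2k$ principal submatrices of $X'X/n$ have eigenvalues at least $\gamma$, as in the sparse convexity condition of Zhang (2010). Then any algorithm that returns a $k$-sparse stationary point with probability tending to one satisfies (C.1).

### 3.3. Prediction intervals

Let $\hat t_\tau=\hat F_n^{-1}(\tau)$ and $\alpha\in(0,1)$. For a new response at the $i$th design point, use the interval $[\hat\mu_i+\hat t_{(1-\alpha)/2},\ \hat\mu_i+\hat t_{(1+\alpha)/2}]$. Its coverage given the data, averaged over the design points, is

$$\mathcal C_n=n^{-1}\sum_{i=1}^n\big\{F(\hat t_{(1+\alpha)/2}+\Delta_i)-F(\hat t_{(1-\alpha)/2}+\Delta_i)\big\}.$$

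**Corollary 1.** *Assume (C.2), local AUL and $\|\Delta\|^2=o_P(\sqrt n)$. These hold in the setting of Theorem 4 when $p_0\log p=o(\sqrt n)$. Then*

$$\sqrt n(\mathcal C_n-\alpha)\to_dN(0,\alpha(1-\alpha)).$$

This is the limit that would result if $\mu$ were known and the $n$ true errors were used for calibration. Reusing the sample for model search, fitting and calibration has no first-order effect on it.

## 4. Sharpness

**Theorem 5.** *Let the errors be standard normal, and let $\lambda=A\sqrt{\log p/n}$ with $A\ge16/c_*$ fixed.*

*(a) Let $n$ be even, $p=n-1$ and $p_0\log p\asymp\sqrt n$. For any penalty satisfying (3.7), there are orthogonal designs and $p_0$-sparse coefficients with the following property. For the global minimizer with an intercept, both $|R_n(1)|/\sqrt n$ and $\sqrt n|\hat F_n(1)-\hat F_n^{\rm OR}(1)|$ are bounded away from zero in probability.*

*(b) Let $p_0$ divide $n$, with $n^{1/3}\ll p_0\ll\sqrt n$ and $p=2p_0$. For SCAD or MCP without an intercept, there are normalized designs, $p_0$-sparse coefficients and an estimator with the following properties. It is a strict local minimizer of (3.6) with probability tending to one, and for some $c>0$,*

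$$\|\Delta\|^2+|\epsilon'\Delta|=O_P(p_0),\qquad R_n(0)=(c+o_P(1))\,p_0^{3/4}n^{1/4}.$$

*In particular, $R_n(0)/\sqrt n\to_P\infty$.*

Part (a) shows that $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$ in Theorem 4. Part (b) is in the spirit of the example by which Chen and Lockhart (2001) show that their exponent cannot be improved in general. The estimator in (b) is sparse, has the oracle prediction rate, and satisfies (3.5). Thus Theorems 2–4 cannot follow from sparsity and risk bounds alone. On the same designs the global minimizer satisfies AUL whenever $p_0\log n=o(\sqrt n)$.

## 5. Conclusion

Under the stated conditions on the errors, the residual process of a weakly monotone fit is controlled by two numbers: its squared error and its inner product with the noise. For globally minimized SCAD, MCP and best subset criteria with sub-Gaussian errors, this gives the oracle limit up to the sharp threshold $p_0\log p=o(\sqrt n)$, without recovering the model.

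The results do not provide a fast algorithm for global minimization on arbitrary designs. Proposition 2.1 also does not cover two-stage methods whose penalty weights depend on the same responses, such as the adaptive LASSO.

## 6. Proofs

**Proof of Proposition 2.1.** Let $y\neq\tilde y$ have fits $m$ and $\tilde m$. Adding the two optimality inequalities cancels the penalties and gives $\sum_id_i\le0$, where

$$d_i=\rho(y_i-m_i)+\rho(\tilde y_i-\tilde m_i)-\rho(y_i-\tilde m_i)-\rho(\tilde y_i-m_i).$$

Suppose that (2.1) fails. If $y_i=\tilde y_i$, then $d_i=0$. Otherwise $(y_i-\tilde y_i)(m_i-\tilde m_i)<0$. The last two arguments of $\rho$ then lie strictly between the first two and have the same sum, so $d_i\ge0$.

If $\rho$ is strictly convex, this inequality is strict, which is a contradiction. In general, both optimality inequalities must be equalities. Then $\hat\theta(y)$ and $\hat\theta(\tilde y)$ minimize both criteria, and the tie-breaking rule makes them equal. So $m=\tilde m$, again a contradiction. ∎

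### 6.1. The volume inequality

We work in the setting of Theorem 1. Write $\epsilon_i=F^{-1}(u_i)$, with the $u_i$ independent and uniform on $(0,1)$. Since $F$ is continuous, $F^{-1}$ is strictly increasing. Hence $\Delta$ is a weakly monotone function of $(u_1,\dots,u_n)$ on the set where $y\in\Omega$.

For scalar $u\in(0,1)$, put

$$\varrho(u)=r(F^{-1}(u)),\qquad k(u)=\int_u^1\varrho=-\int_0^u\varrho,\qquad H(u)=\frac{k(u)}{\min(u,1-u)}.$$

Then $k\ge0$, $K(x)=k(F(x))$ and $H_i=H(u_i)$. The ratios $k(u)/(1-u)$ and $-k(u)/u$ are the averages of the nondecreasing function $\varrho$ over $(u,1)$ and $(0,u)$. Both are therefore nondecreasing. It follows that $|\varrho|\le H$, that the sublevel sets of $H$ are intervals, and that

$$k(u)\ge k(v)\,|\mathbb 1(v<u)-u|,\qquad 0\le v\le1.\tag{6.1}$$

Define

$$\psi(u,a)=\mathbb 1\{u\le F(t+[a])\}-\mathbb 1\{u\le F(t)\}-F(t+[a])+F(t),$$

so that $S_n(t)=\sum_i\psi(u_i,\Delta_i)$. We have $|\psi|\le1$ and $\int_0^1\psi(u,a)\,du=0$. Its primitive is

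$$\Psi(u,a):=\int_0^u\psi(v,a)\,dv=\int_t^{t+[a]}\{\mathbb 1(F(x)<u)-u\}f(x)\,dx.$$

By (3.1) and (6.1), the last integrand is at most $k(u)$ in absolute value. Thus

$$\Psi(u,0)=0,\qquad|\Psi(u,a)|\le\min(u,1-u),\qquad|\Psi(u,a)-\Psi(u,\tilde a)|\le k(u)|a-\tilde a|.\tag{6.2}$$

For $\omega\in\{-1,1\}$ and $0<s<1/8$, let

$$\xi(u,a)=(\omega+8s\,\mathrm{sgn}\,a)\,\psi(u,a)-2a\varrho(u).$$

**Lemma 6.1.** *For each such $\omega$ and $s$,*

$$E\Big[\mathbb 1(y\in\Omega,\ 8sB<1)\prod_{i=1}^n\{1+s\xi(u_i,\Delta_i)\}\Big]\le1.$$

**Proof.** Set

$$T(u,a)=u+s\int_0^u\xi(v,a)\,dv=u+s\big\{(\omega+8s\,\mathrm{sgn}\,a)\Psi(u,a)+2ak(u)\big\}.$$

By (6.2), the first term in braces is Lipschitz in $a$ with constant $2k(u)$, including across $a=0$. Hence $T(u,a)$ is nondecreasing in $a$ for every $u$.

Let $U_a=\{u\in(0,1):8s(1+|a|H(u))<1\}$. These sets are intervals, and any two of them are nested. On $U_a$ we have

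$$|s\xi(u,a)|<\tfrac14,\qquad|T(u,a)-u|<\tfrac14\min(u,1-u).$$

So $T(\cdot,a)$ is an increasing bi-Lipschitz map of $U_a$ into $(0,1)$, with derivative $1+s\xi(\cdot,a)$ almost everywhere.

Fix an integer $l$ and round the estimation error upward, setting $a_i=2^{-l}\lceil2^l\Delta_i\rceil$. The vector $\mathbf a=(a_i)$ is still a weakly monotone function of $\mathbf u=(u_i)$, and it takes countably many values. On the set

$$\mathcal D_l=\{\mathbf u:\ y\in\Omega,\ u_i\in U_{a_i}\text{ for all }i\},$$

define $\mathbf T(\mathbf u)=(T(u_i,a_i))_{i\le n}\in(0,1)^n$.

We claim that $\mathbf T$ is injective. Take distinct $\mathbf u,\tilde{\mathbf u}\in\mathcal D_l$. After exchanging them if necessary, (2.1) gives an $i$ with $u_i>\tilde u_i$ and $a_i\ge\tilde a_i$. Both $u_i$ and $\tilde u_i$ lie in the larger of $U_{a_i}$ and $U_{\tilde a_i}$. According to which is larger, one of the following chains holds:

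$$T(u_i,a_i)>T(\tilde u_i,a_i)\ge T(\tilde u_i,\tilde a_i),\qquad T(u_i,a_i)\ge T(u_i,\tilde a_i)>T(\tilde u_i,\tilde a_i).$$

This proves the claim.

Now partition $\mathcal D_l$ into the countably many Borel sets on which $\mathbf a$ is constant. On each piece, $\mathbf T$ is the restriction of a product of one-dimensional bi-Lipschitz maps. The volume of the image is therefore the integral of $\prod_i\{1+s\xi(u_i,a_i)\}$ over that piece. The images are disjoint subsets of the unit cube, so

$$\int_{\mathcal D_l}\prod_i\{1+s\xi(u_i,a_i)\}\,d\mathbf u\le1.$$

Finally let $l\to\infty$. Then $a_i\downarrow\Delta_i$, and $\xi(u,\cdot)$ is right-continuous. Every point with $y\in\Omega$ and $8sB<1$ belongs to $\mathcal D_l$ for all large $l$. Fatou's lemma completes the proof. ∎

### 6.2. Proofs of the main results

**Proof of Theorem 1.** Let $J$ be the left-open, right-closed interval with endpoints $F(t)$ and $F(t+[a])$. Its length satisfies $|J|\le M|a|$. Also

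$$(\mathrm{sgn}\,a)\psi(u,a)=\mathbb 1_J(u)-|J|,\qquad\psi^2\le\mathbb 1_J+|J|,\qquad\xi^2\le8\psi^2+8a^2H^2.$$

The terms in $\mathbb 1_J$ cancel when these are combined, leaving

$$\xi-s\xi^2\ge\omega\psi-2a\varrho-8s(2M|a|+a^2H^2).$$

Recall that $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. On $\{8sB<1\}$, the product in Lemma 6.1 is therefore at least $\exp[s\{\omega S_n(t)-2W-8sV\}]$. Markov's inequality gives

$$P\big(y\in\Omega,\ 8sB<1,\ \omega S_n(t)>2W+8sV+z/s\big)\le e^{-z}.\tag{6.3}$$

Take a union bound over both signs and over the powers of $1/2$ in $[1/n,1/16]$. There are at most $2\log_2n$ events.

Outside these events, let $s$ be the largest power of $1/2$ not exceeding $\min\{(z/(8V))^{1/2},1/(9B)\}$. Then $8sB<1$ and

$$8sV+z/s\le3\sqrt{8zV}+18zB\le9\sqrt{zV}+18zB.$$

If $s\ge1/n$, the asserted bound follows from (6.3). If $s<1/n$, it holds because $|S_n(t)|\le n<z/s$. ∎

**Proof of Theorem 2.** Suppose first that $I$ is compact. Choose $\delta>0$ so that the closed $\delta$-neighborhood of $I$ lies in $\mathcal S$. The function $E[\epsilon_1\mathbb 1(\epsilon_1>x)]$ is continuous and positive on $\mathcal S$. Hence (3.1) holds for all $t\in I$, with $r(x)=\kappa x$ and $\kappa$ large.

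If $I=\mathbb R$, take $\delta=\infty$ and use (C.4). That condition forces $f$ to vanish at the ends of $\mathcal S$, so $f$ is Lipschitz on $\mathbb R$.

In both cases,

$$|R_n(t)-S_n(t)|\le C\|\Delta\|^2,\qquad t\in I.\tag{6.4}$$

Indeed, an index with $|\Delta_i|\le\delta$ contributes at most $L\Delta_i^2/2$. Any other index contributes at most $2+M|\Delta_i|\le C\Delta_i^2$.

Hölder's inequality gives $H(u)\le C\min(u,1-u)^{-1/q}$. So $\max_iH_i\le C(n\log n)^{1/q}$ with probability at least $1-2/\log n$. On this event, with $z=(\nu+3)\log n$,

$$\sqrt{zV}+zB\le C\big\{(\|\Delta\|_1\log n)^{1/2}+\|\Delta\|^2+n^{2/q}(\log n)^3\big\}.$$

Form a grid from the endpoints of $I$ and the quantiles $F^{-1}(j/n)$, $1\le j<n$, that lie in $I$. At infinite endpoints, $R_n$ and $f$ are zero. Apply Theorem 1 at every finite grid point and to every map in (C.1). The total exceptional probability is $o(1)$. With (6.4), this proves (3.2) on the grid.

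Now let $t_1\le t\le t_2$, where $t_1,t_2$ are consecutive grid points. For $j=1,2$,

$$|f(t)-f(t_j)|^2\le|f(t)^2-f(t_j)^2|\le2L\{F(t_2)-F(t_1)\}\le2L/n.$$

Since $\hat F_n$ is nondecreasing and $|\sum_i\Delta_i|\le\sqrt n\|\Delta\|$,

$$|R_n(t)|\le\max_{j=1,2}|R_n(t_j)|+n\{F_n(t_2)-F_n(t_1)\}+\sqrt{2L}\,\|\Delta\|.$$

A given cell contains at least $j$ errors with probability at most $1/j!$. So, with probability tending to one, no cell contains more than $\log n$ errors. This proves (3.2). ∎

**Proof of Theorem 3.** Part (b) follows from (1.3) and the identity $2\epsilon'\Delta=\|\Delta\|^2+\|\epsilon\|^2-\|e\|^2$.

For necessity in (a), integrate (1.2) against $g$:

$$\int gR_n=\sum_i\int_{e_i}^{\epsilon_i}g-Eg(\epsilon_1)\sum_i\Delta_i=\sum_i\{g(\epsilon_i)-Eg(\epsilon_1)\}\Delta_i+O(\|\Delta\|^2).$$

For sufficiency, fix a compact interval $I\subset\mathcal S$. Choose a Lipschitz function $w:\mathbb R\to[0,1]$ that equals one on a $\delta$-neighborhood of $I$, and is positive exactly on an open interval with compact closure in $\mathcal S$. Put

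$$\bar w=Ew(\epsilon_1),\qquad m_w=E[\epsilon_1w(\epsilon_1)]/\bar w.$$

Given the data, draw independent Bernoulli variables $\chi_i$ with means $w(\epsilon_i)$.

Condition on all the $\chi_i$ and on the errors with $\chi_i=0$. The remaining errors number $n(\bar w+o_P(1))$ and are iid with density $wf/\bar w$. After subtraction of $m_w$, they satisfy (C.2) and (C.3). By Section 2.1, each map in (C.1) restricts to a weakly monotone function of these errors. Apply Theorem 2 conditionally to

$$R_n^w(t)=\sum_i\chi_i\{\mathbb 1(e_i\le t)-\mathbb 1(\epsilon_i\le t)-f(t)\Delta_i/\bar w\},\qquad t\in I.$$

Together with (3.3), it gives

$$\sup_I|R_n^w|\le C\Big|\sum_i\chi_i(\epsilon_i-m_w)\Delta_i\Big|+o_P(\sqrt n).$$

If $\chi_i=0$, then $\epsilon_i$ is at distance at least $\delta$ from $I$. For such an index the two indicators can differ only if $|\Delta_i|\ge\delta$. Therefore

$$\sup_I|R_n-R_n^w|\le M\Big|\sum_i(\chi_i/\bar w-1)\Delta_i\Big|+\|\Delta\|^2/\delta^2.$$

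In the last two displays, replace $\chi_i$ by $w(\epsilon_i)$. Given the data, the resulting errors are centered with variance at most $C\|\Delta\|^2$, so they are $o_P(\sqrt n)$. What remains is (3.4) for $g(x)=w(x)(x-m_w)$ and for $g=w/\bar w$. ∎

**Proof of Theorem 4.** Proposition 2.1 gives (C.1), and (C.3) holds with $q=8$. We first treat the model without an intercept.

For $\mathcal J\subset\{1,\dots,p\}$, let $P_{\mathcal J}$ project onto the span of the corresponding columns. A $1/2$-net of the unit sphere of this span gives

$$P(\|P_{\mathcal J}\epsilon\|>2x)\le5^{|\mathcal J|}e^{-x^2/(2\sigma_0^2)}.$$

Take $x^2=4\sigma_0^2|\mathcal J|\log p$ and sum over $\mathcal J$. Outside an event of probability at most $\sum_{j\ge1}(5/p)^j=o(1)$,

$$|\epsilon'Xv|\le4\sigma_0(\|v\|_0\log p)^{1/2}\|Xv\|\qquad\text{for all }v\in\mathbb R^p,\tag{6.5}$$

where $\|v\|_0$ counts the nonzero entries.

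Put $N(v)=\sum_j\min(|v_j|/\lambda,1)$ and $Q(v)=n\lambda^2N(v)$. Given $v$, construct a random vector $\tilde v$ with independent coordinates as follows. If $|v_j|>\lambda$, set $\tilde v_j=v_j$. Otherwise set $\tilde v_j=\lambda\,\mathrm{sgn}\,v_j$ with probability $|v_j|/\lambda$, and $\tilde v_j=0$ with the remaining probability. With $E^*$ denoting expectation over this rounding,

$$E^*\tilde v=v,\qquad E^*\|\tilde v\|_0=N(v),\qquad E^*\|X\tilde v\|^2\le\|Xv\|^2+Q(v).$$

Apply (6.5) to $\tilde v$ and use the Cauchy–Schwarz inequality. Since $N(v)\log p\le Q(v)/A_1^2$, we obtain for all $v$

$$|\epsilon'Xv|\le\frac{4\sigma_0}{A_1}\{\|Xv\|^2+Q(v)\}\le\frac{c_*}{4}\{\|Xv\|^2+Q(v)\}.\tag{6.6}$$

Take $v=\hat\beta-\beta$, and note that $N(v)\le N(\hat\beta)+p_0$. Comparing (3.6) at $\hat\beta$ and at $\beta$, and using (3.7), gives

$$\|Xv\|^2+2c_1Q(v)\le2\epsilon'Xv+2(c_1+c_2)n\lambda^2p_0.$$

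By (6.6), $\|Xv\|^2+Q(v)\le4(c_1+c_2)n\lambda^2p_0/c_*$. A second use of (6.6) yields

$$\|\Delta\|^2+|\epsilon'\Delta|=O_P(p_0\log p).\tag{6.7}$$

With an intercept, center the columns of $X$, which does not increase their norms. Then $\Delta=\bar\epsilon\mathbf 1+Xv$, with orthogonal summands, and the same argument bounds $Xv$. Both $\|\Delta\|^2$ and $\epsilon'\Delta$ gain the term $n\bar\epsilon^2=O_P(1)$, so (6.7) still holds. Part (a) follows from (3.2), (3.3) and (6.7).

The oracle fit is a projection of rank at most $p_0+1$. It is weakly monotone, and its error satisfies $\|\Delta\|^2=\epsilon'\Delta=O_P(p_0)$. So Theorem 2 applies to it as well. Both fits have $\sum_i\Delta_i=n\bar\epsilon$. Under the growth condition, both residual edfs therefore equal

$$F_n(t)+f(t)\bar\epsilon+o_P(n^{-1/2})$$

uniformly on $I$. Donsker's theorem, jointly with the central limit theorem for $\bar\epsilon$, gives (b). None of the bounds depends on $X$, $\beta_0$ or $\beta$. ∎

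**Proof of Corollary 1.** Write $\bar\Delta=n^{-1}\sum_i\Delta_i=o_P(1)$. Local AUL gives $\hat t_\tau\to_Pt_\tau=F^{-1}(\tau)$. It also shows that the jumps of $\hat F_n$ near $t_\tau$ are uniformly $o_P(n^{-1/2})$. Hence $\hat F_n(\hat t_\tau)=\tau+o_P(n^{-1/2})$. Expanding as in (6.4), and then using local AUL,

$$n^{-1}\sum_iF(\hat t_\tau+\Delta_i)=F(\hat t_\tau)+f(\hat t_\tau)\bar\Delta+o_P(n^{-1/2})=\tau-(F_n-F)(\hat t_\tau)+o_P(n^{-1/2}).$$

Asymptotic equicontinuity of $\sqrt n(F_n-F)$ allows us to replace $\hat t_\tau$ by $t_\tau$ on the right. Subtract the expansions for $\tau=(1\pm\alpha)/2$ and apply the binomial central limit theorem. ∎

### 6.3. Proof of Theorem 5

**Part (a).** Let $\mathbf v\in\{-1,1\}^n$ have sum zero. Choose the columns $X_j$ to be an orthogonal basis of $\mathbf 1^\perp$ with norms $\sqrt n$, rotated so that $\sum_{j\le p_0}X_j=\sqrt{p_0}\,\mathbf v$. Set $\beta_j=c_*\lambda/4$ for $j\le p_0$, and $\beta_j=0$ otherwise. Then $X\beta=h\mathbf v$, with $h^2\asymp n^{-1/2}$.

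The criterion separates into the problems of minimizing $(z_j-b)^2+2\pi_\lambda(|b|)$, where $z_j=X_j'y/n$. By (3.7), zero is the unique minimizer if $|z_j|<c_*\lambda/2$. With probability tending to one,

$$\max_j|X_j'\epsilon|/n\le2\sqrt{\log p/n}\le c_*\lambda/8.$$

On this event $\hat\beta=0$ and $\Delta=\bar\epsilon\mathbf 1-h\mathbf v$. Thus $\|\Delta\|^2=nh^2+O_P(1)$, $\epsilon'\Delta=O_P(n^{1/4})$ and $\max_i|\Delta_i|=o_P(1)$.

Apply Theorem 1 with $r(x)=x$, $\delta=\infty$ and $z=\log n$. Since $\max_iH_i=O_P(n^{1/8})$, it gives $S_n(1)=o_P(\sqrt n)$. A Taylor expansion then shows that

$$R_n(1)=-\tfrac12f(1)\,nh^2+o_P(\sqrt n).$$

This has exact order $\sqrt n$. The oracle fit satisfies AUL because $p_0=o(\sqrt n)$, and it has the same linear term. Both assertions follow.

**Part (b).** Divide the observations into $p_0$ blocks of size $m+1$. In block $j$, let $\mathbf a_j$ be the unit vector of the first observation. Let $\mathbf b_j$ equal $m^{-1/2}$ on the other $m$ observations, and zero elsewhere. Give this block the two columns

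$$\sqrt n\,\mathbf a_j\qquad\text{and}\qquad\sqrt{n-1}\,\mathbf a_j+\mathbf b_j,$$

with true coefficients $1$ and $0$. For $\mathcal J\subset\{1,\dots,p_0\}$, consider least squares on the second column in the blocks $j\in\mathcal J$ and on the first column in the other blocks.

Work on the event $\max_j(|\mathbf a_j'\epsilon|+|\mathbf b_j'\epsilon|)\le\log n$, whose probability tends to one. Put $\gamma_n=n^{-1/2}\log n$. Direct calculation shows that every active coefficient is $1+O(\gamma_n)$. The part of $\Delta$ in block $j$ is

$$(\mathbf a_j'\epsilon)\mathbf a_j\quad(j\notin\mathcal J),\qquad\{\mathbf a_j'\epsilon+O(\gamma_n)\}\mathbf a_j+\{1+O(\gamma_n)\}\mathbf b_j\quad(j\in\mathcal J).\tag{6.8}$$

Consequently $\|\Delta\|^2+|\epsilon'\Delta|=O_P(p_0)$, uniformly in $\mathcal J$.

Each of these fits is a strict local minimizer. To see this, note that the residual is orthogonal to the active columns. The two columns of block $j$ differ by $\mathbf b_j+O(n^{-1/2})\mathbf a_j$. So the inner product of the residual with each inactive column is $O(\log n)=o(n\lambda)$. The SCAD and MCP penalties are constant near the active coefficients and have right derivative $\lambda$ at zero. A sufficiently small perturbation $v$ therefore raises (3.6) by at least

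$$\|Xv\|^2+n\lambda\|v_{\rm inactive}\|_1,$$

which is positive for $v\ne0$.

Let $Y_j$ be the number of errors in $(0,m^{-1/2}]$ among the last $m$ observations of block $j$, minus $f(0)\sqrt m$. We claim that, uniformly in $\mathcal J$,

$$R_n(0)=\sum_{j\in\mathcal J}Y_j+O_P(p_0).\tag{6.9}$$

The first observations of the blocks contribute $O_P(p_0)$. Replacing the factors $1+O(\gamma_n)$ in (6.8) by one changes the linear term by $O(p_0\sqrt m\,\gamma_n)=O(\sqrt{p_0}\log n)$. It changes the counts by at most the number of errors in a fixed interval of length $O(\gamma_n/\sqrt m)$. That number is $O_P(\sqrt{p_0}\log n)$. This proves (6.9).

The $Y_j$ are iid shifted binomial variables. The variables $m^{-1/4}Y_j$ have bounded second moments and converge in law to $N(0,f(0))$. Choose $\mathcal J=\{j:Y_j>0\}$. By uniform integrability and Chebyshev's inequality,

$$\sum_{j\in\mathcal J}Y_j=\Big\{\sqrt{f(0)/(2\pi)}+o_P(1)\Big\}\,p_0m^{1/4}.$$

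Since $m\sim n/p_0\to\infty$, the assertion follows from (6.9). ∎

## References

Akritas, M.G., Van Keilegom, I., 2001. Non-parametric estimation of the residual distribution. Scand. J. Statist. 28, 549–567.

Bellec, P.C., Zhang, C.-H., 2021. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist. 49, 1864–1903.

Bunea, F., Tsybakov, A.B., Wegkamp, M.H., 2007. Aggregation for Gaussian regression. Ann. Statist. 35, 1674–1697.

Chatterjee, A., Gupta, S., Lahiri, S.N., 2015. On the residual empirical process based on the ALASSO in high dimensions and its functional oracle property. J. Econometrics 186, 317–324.

Chen, G., Lockhart, R.A., 2001. Weak convergence of the empirical process of residuals in linear models with many parameters. Ann. Statist. 29, 748–762.

Fan, J., Guo, S., Hao, N., 2012. Variance estimation using refitted cross-validation in ultrahigh dimensional regression. J. R. Stat. Soc. Ser. B 74, 37–65.

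Fan, J., Li, R., 2001. Variable selection via nonconcave penalized likelihood and its oracle properties. J. Amer. Statist. Assoc. 96, 1348–1360.

Fan, X., Grama, I., Liu, Q., 2015. Exponential inequalities for martingales with applications. Electron. J. Probab. 20, no. 1.

Gribonval, R., Nikolova, M., 2020. A characterization of proximity operators. J. Math. Imaging Vision 62, 773–789.

Hu, Y., Li, H., Xia, X., 2026. Model checking for regressions based on weighted residual processes with diverging number of predictors. arXiv:2604.14649.

Koul, H.L., 2002. Weighted Empirical Processes in Dynamic Nonlinear Models. Springer, New York.

Mammen, E., 1996. Empirical process of residuals for high-dimensional linear models. Ann. Statist. 24, 307–335.

Moré, J., Rheinboldt, W., 1973. On P- and S-functions and related classes of n-dimensional nonlinear mappings. Linear Algebra Appl. 6, 45–68.

Oliveira, R.I., 2016. The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Related Fields 166, 1175–1194.

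Portnoy, S., 1986. Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters. Ann. Statist. 14, 1152–1170.

Shah, R.D., Bühlmann, P., 2018. Goodness-of-fit tests for high dimensional linear models. J. R. Stat. Soc. Ser. B 80, 113–135.

Sun, T., Zhang, C.-H., 2012. Scaled sparse linear regression. Biometrika 99, 879–898.

Tibshirani, R.J., 2015. Degrees of freedom and model search. Statist. Sinica 25, 1265–1296.

Üstünel, A.S., Zakai, M., 2000. Transformation of Measure on Wiener Space. Springer, Berlin.

Zhang, C.-H., 2010. Nearly unbiased variable selection under minimax concave penalty. Ann. Statist. 38, 894–942.

Zhang, C.-H., Zhang, T., 2012. A general theory of concave regularization for high-dimensional sparse estimation problems. Statist. Sci. 27, 576–593.
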